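# PROJECTED GRADIENT IS WORST-CASE OPTIMAL AMONG DIAGONALLY SCALED NEWTON–KRYLOV METHODS FOR HIGH-DIMENSIONAL NONCONVEX MINIMIZATION WITH BOUND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Newton–Krylov iterations are needed to bring the Euclidean norm of the projected gradient of a nonconvex bound constrained problem below $\varepsilon$. The methods considered may be randomized, and they access the Hessian through its diagonal and through matrix-vector products. In each stage they choose a fixed number of arbitrary diagonal scaling matrices or active sets and then carry out up to $N$ multiplications in an arbitrary Krylov-type process. We prove that every such method needs $\Omega(\Delta\varepsilon^{-2})$ stages on some quadratic function with Hessian norm at most one and initial gap at most $\Delta$. The dimension is polynomial in $N$ and $\Delta\varepsilon^{-2}$, and the feasible set may be the nonnegative orthant. The projected gradient method attains this bound. Hence, for these methods, the orders $\varepsilon^{-3/2}$ and $\varepsilon^{-7/4}$ of unconstrained minimization have no dimension-independent counterpart under bound constraints.

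**Key Words.** Newton's method, affine scaling, bound constraints, nonconvex quadratic programming, worst-case complexity, lower bounds.

## 1 Introduction

This paper is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal B:=[0,u]^n, \tag{P}$$

where $f$ is smooth but not necessarily convex, and where $u=\infty$ stands for the nonnegative orthant. The first order optimality conditions are equivalent to the vanishing of the projected gradient

$$\phi(x):=x-P_{\mathcal B}\big(x-\nabla f(x)\big).$$

We call $x\in\mathcal B$ *$\varepsilon$-critical* if $\|\phi(x)\|\le\varepsilon$.

Many Newton-type methods for (P) obtain their steps from linear systems

$$\big(D\,\nabla^2f(x)+S\big)d=v \tag{1}$$

with diagonal matrices $D$ and $S$. Active set and barrier methods are of this form. So are the affine-scaling methods of Coleman and Li [7], Heinkenschloss et al. [11], and Kanzow and Klug [12], which differ mainly in how $D$ and $S$ treat the degenerate indices. Kanzow and Klug identify these indices by means of $\|\phi(x)\|$ and recover the local quadratic convergence of the unconstrained Newton method. They leave the globalization open. This raises the question whether some choice of scaling matrices also recovers the *global* advantage of Newton's method over gradient descent.

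Without constraints, this advantage is well understood. Gradient descent needs $O(\varepsilon^{-2})$ iterations, which is optimal if only the gradient is Lipschitz continuous [4]. If the Hessian is Lipschitz continuous as well, then $O(\varepsilon^{-3/2})$ regularized Newton steps suffice [14]. Up to logarithmic factors, so do $O(\varepsilon^{-7/4})$ gradients and Hessian-vector products [3, 16].

With bounds, two kinds of results of order $\varepsilon^{-3/2}$ are available. Cartis et al. [5] count evaluations of $f$ and its derivatives, but not the work of minimizing a constrained cubic model; see also [1]. Haeser et al. [10], O'Neill and Wright [15], and Xie and Wright [18] use tractable linear algebra, but measure criticality in a scaled or relaxed componentwise sense. These results leave open whether such linear algebra can improve on the order $\varepsilon^{-2}$ for $\|\phi(x)\|$ itself, independently of $n$.

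We show that no Newton–Krylov method can, even if $f$ is quadratic. We count only the stages in which a method selects new scaling matrices and new vectors. The Krylov iterations within a stage are free up to a prescribed number $N$, which affects only the dimension of the hard problem. The rule for selecting the scalings is arbitrary and may be randomized.

For $N=1$, the result says that the projected gradient method is an optimal first order method for (P), however smooth $f$ is. Both the bounds and the nonconvexity are needed, since convex problems admit the order $\varepsilon^{-1}$ [13].

The closest lower bounds known to us are those of Carmon et al. [4]. Their hard functions for the order $\varepsilon^{-2}$ have Hessians whose Lipschitz constants diverge as $\varepsilon\to0$. Fearnley et al. [9] prove CLS-completeness of computing KKT points of box constrained quadratic programs, which concerns exponentially small tolerances.

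Our proof borrows the following ideas. Chains of variables that can only be activated in order are standard in lower bounds, see [4]. Hiding a rank-one matrix in Gaussian noise is used in [17]. We also use Gaussian conditioning as in [2], and a comparison with noisy coordinatewise observations in the spirit of [6]. What we add is a quadratic chain whose links cannot be crossed by linear operations, and an argument that covers polynomially many adaptive products.

In Section 2 we define the class of methods and state the results. Section 3 constructs the hard problems and describes their approximate critical points. Section 4 contains two probabilistic estimates, and Section 5 proves the lower bound. Section 6 discusses its limits.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $\circ$ is the componentwise product. We write $P_X$ for the projection onto $X$, and $\mathcal N_X(x)$ for the normal cone. The letters $c,C$ denote positive absolute constants which may change from line to line.

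## 2 Scaled Newton–Krylov Methods and Main Result

Let $\mathcal Q(n,u,\Delta)$ be the class of problems (P) with

$$f(x)=\tfrac12x^THx+b^Tx,\qquad H=H^T,\qquad \|H\|\le1,\qquad f(0)-\inf_{\mathcal B}f\le\Delta .$$

**Definition 2.1** A *method of type $(k,N,\ell)$* is given $n,u,b$ and the diagonal of $H$. It performs $k$ stages of the following form and then returns a point of $\mathcal B$.

(S.1) Choose $\ell$ diagonal matrices and a list of $N$ vectors.

(S.2) Repeat $N$ times: form a linear combination of the listed vectors, multiply it by $H$ or by one of the $\ell$ diagonal matrices, and append the result to the list.

Every choice, including that of the returned point, is an arbitrary measurable function of the given data, a random seed, and all vectors obtained before. We regard these functions as defined for every sequence of answers.

The nonlinear parts of a method belong to (S.1). They include projections, identification functions and the computation of scalings. Step (S.2) covers CG, MINRES or GMRES for (1), with diagonal preconditioning and with any signs in $D$ and $S$. It also covers Lanczos methods for negative curvature directions, and for trust-region or cubic subproblems on a face of $\mathcal B$ in a diagonally scaled norm. Evaluating $f$ and $\nabla f$ at $N$ given points takes one stage. For example, an iteration of the method in [12] takes two stages if its linear system is treated by a Krylov method with at most $N$ multiplications.

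**Theorem 2.2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\varepsilon,\Delta>0$ and $u\in[\varepsilon,\infty]$, and let $k,N\ge1$ and $\ell\ge0$ be integers with*

$$k\le c_0\,\Delta\,\varepsilon^{-2}.$$

*Put $\Lambda:=k^2(N+1)^{2\ell+1}$. Then there is a dimension $n\le C_0k\Lambda\log\Lambda$ such that, for every method of type $(k,N,\ell)$, some problem in $\mathcal Q(n,u,\Delta)$ makes the method return an $\varepsilon$-critical point with probability at most $1/4$.*

The bound on $k$ is sharp up to the constant. Indeed, the step $x^+:=x-\phi(x)$ satisfies $f(x^+)\le f(x)-\frac12\|\phi(x)\|^2$. Started at zero, the projected gradient method therefore finds an $\varepsilon$-critical point within $\lceil2\Delta\varepsilon^{-2}\rceil$ stages, with $N=1$ and $\ell=0$.

The theorem extends to directly solved Newton systems, provided that their inverses are bounded and their solutions carry a tiny random error.

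**Corollary 2.3** *Let $\varepsilon,\Delta,u,k$ be as in Theorem 2.2, and let $\kappa\ge1$ and $\sigma\in(0,1)$. Consider a randomized method with the same given data which makes at most $k$ calls of the following two kinds:*

*(a) for a vector $v$, it obtains $Hv$;*

*(b) for a vector $v$ and diagonal matrices with $|D_{ii}|+|S_{ii}|\le1$, it obtains $(DH+S)^{-1}v+\sigma\|v\|\xi$, where $\xi$ is a fresh standard normal vector.*

*Count a run as unsuccessful if one of these inverses does not exist or has norm above $\kappa$. Then, in a dimension $n$ polynomial in $k$, $\kappa$ and $\log(2/\sigma)$, there is a problem in $\mathcal Q(n,u,\Delta)$ on which the method finds an $\varepsilon$-critical point with probability at most $1/2$.*

**Proof.** The matrix $J:=DH+S$ has norm at most one. Starting from $d=0$, perform $\nu:=\lceil\kappa^2\log(4k\kappa/\sigma)\rceil$ steps of the iteration $d\leftarrow d+J^T(v-Jd)$. This is one stage with $N=6\nu$ and $\ell=2$. If $\|J^{-1}\|\le\kappa$, then

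$$\|d-J^{-1}v\|\le\kappa(1-\kappa^{-2})^\nu\|v\|\le\sigma\|v\|/(4k).$$

Hence $d+\sigma\|v\|\xi$ is within total variation distance $1/(4k)$ of the answer in (b). Replacing all such answers gives a method of type $(k,6\nu,2)$ and lowers the success probability by at most $1/4$. Now apply Theorem 2.2. □

## 3 A Family of Hard Quadratic Problems

The hard problems have $T$ blocks of variables $x^1,\dots,x^T\in\mathbb R^m$. Block $j$ has a hidden sparse sign vector $g^j$. It is driven by its predecessor in the direction $g^j$, but it drives its successor through its correlation with $|g^j|$. The bounds convert the first direction into the second. A diagonal matrix chosen before $g^j$ is known cannot do this.

We first fix three absolute constants. Let $G$ be an $m\times m$ matrix with independent $N(0,1/m)$ entries. An $r\times r$ matrix with standard normal entries has norm above $2\sqrt r+t$ with probability at most $e^{-t^2/2}$, see [8]. By a union bound, there is thus a $\delta\in(0,1)$ such that, with probability at least $1-Ce^{-cm}$,

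$$\|G\|\le3,\quad\text{and all submatrices with at most $\delta m$ rows and columns have norm}\le10^{-5}. \tag{2}$$

Put $\mu:=10^8/\delta$ and $p:=1/(4\mu)$.

Let $G_1,\dots,G_{T-1}$ be independent copies of $G$. Independently, let $g^1,\dots,g^T\in\mathbb R^m$ have independent entries, equal to $1$ and to $-1$ with probability $p/2$ each, and to $0$ otherwise. Define

$$h^j:=|g^j|-p\mathbf 1,\qquad \hat g^j:=\frac{g^j}{\sqrt{pm}},\qquad \hat h^j:=\frac{h^j}{\sqrt{pm}},\qquad A_j:=G_j+\tfrac14\,\hat g^{j+1}(\hat h^j)^T,$$

and

$$q(x):=\tfrac12\|x\|^2+\mathbf 1^Tx+\frac{\mu}{2m}\sum_{j=1}^T(\mathbf 1^Tx^j)^2-4(g^1)^Tx^1-40\sum_{j=1}^{T-1}(x^{j+1})^TA_jx^j .$$

Let $S_j^\pm:=\{i: g_i^j=\pm1\}$. We denote by $\mathcal E$ the event that every $G_j$ satisfies (2) and that $\big||S_j^\pm|-pm/2\big|\le pm/1000$ for all $j$. By Hoeffding's inequality,

$$\Pr(\mathcal E)\ge1-CTe^{-cm}. \tag{3}$$

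On $\mathcal E$ we have $\|\hat g^j\|,\|\hat h^j\|\le2$ and $\|A_j\|\le4$.

The first lemma shows that every approximate critical point of $q$ on the unit cube is correlated with all the hidden vectors.

**Lemma 3.1** *Assume $\mathcal E$. Let $x\in X:=[0,1]^{Tm}$ satisfy $w-\nabla q(x)\in\mathcal N_X(x)$, where $\|w^j\|\le10^{-4}\sqrt{pm}$ for all $j$. Then*

$$\|x^j\|\le\sqrt{2pm}\quad\text{and}\quad(\hat h^j)^Tx^j\ge0.4\sqrt{pm}\qquad\text{for all } j .$$

**Proof.** Put

$$\bar x_j:=\frac{\mathbf 1^Tx^j}{m},\qquad\alpha_j:=\frac{(h^j)^Tx^j}{pm},\qquad\beta_j:=\frac{(g^j)^Tx^j}{pm},\qquad\alpha_0:=0.4,\qquad\beta_{T+1}:=0,$$

and $\nu^j:=40(G_{j-1}x^{j-1}+G_j^Tx^{j+1})+w^j$, where undefined terms are omitted. The hypothesis is equivalent to

$$x_i^j=P_{[0,1]}\big(10\alpha_{j-1}g_i^j+10\beta_{j+1}h_i^j-1-\mu\bar x_j+\nu_i^j\big)\qquad\text{for all } i,j. \tag{4}$$

Let $B_j:=\{i: g_i^j=0,\ x_i^j>0\}$ and $\Omega_j:=S_j^+\cup S_j^-\cup B_j$, so that $x^j$ vanishes outside $\Omega_j$. Since $|\beta_{j+1}|\le1$ and $10p\le1/2$, equation (4) gives

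$$\nu_i^j>\tfrac12+\mu\bar x_j\qquad\text{for } i\in B_j. \tag{5}$$

We first show that $x$ is sparse. Let $\bar x:=\max_j\bar x_j$. Since $\|x^j\|^2\le m\bar x$, we have $\|\nu^j\|\le(240\sqrt{\bar x}+\sqrt p)\sqrt m$. Thus (5) yields

$$\frac{|B_j|}{m}\le\frac{(240\sqrt{\bar x}+\sqrt p)^2}{(1/2+\mu\bar x_j)^2}. \tag{6}$$

Suppose that $\bar x\ge4p$, and take $j$ with $\bar x_j=\bar x$. From $\bar x_j\le2p+|B_j|/m$ and (6) we get $\bar x/2\le241^2\bar x/(\mu\bar x)^2$, and hence $\bar x\le341/\mu$. This bound also holds if $\bar x<4p=1/\mu$. Using (6) again, we obtain

$$\omega:=\max_j|\Omega_j|/m\le2p+4\cdot241^2\cdot341/\mu\le\delta .$$

We may therefore apply the submatrix bound in (2). Since $\|x^j\|\le\sqrt{\omega m}$ and $\sqrt p\le2\sqrt\omega$, it gives

$$\|\nu^j_{\Omega_j}\|\le80\cdot10^{-5}\sqrt{\omega m}+10^{-4}\sqrt{pm}\le10^{-3}\sqrt{\omega m}.$$

By (5), $|B_j|\le4\cdot10^{-6}\omega m$. Hence $\omega\le1.002p+4\cdot10^{-6}\omega$, so $\omega\le2p$. This proves the first assertion. It also shows that

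$$\sum_{i\in\Omega_j}|\nu_i^j|\le0.002\,pm,\qquad\mu\bar x_j\le\tfrac12,\qquad\alpha_j\ge-\bar x_j\ge-2p. \tag{7}$$

Now define

$$t_j^\pm:=P_{[0,1]}\big(\pm10\alpha_{j-1}+10(1-p)\beta_{j+1}-1-\mu\bar x_j\big).$$

By (4), $|x_i^j-t_j^\pm|\le|\nu_i^j|$ for $i\in S_j^\pm$. By (7), $t_j^+-t_j^-\ge-40p$. Consequently,

$$\beta_j\ge\tfrac12(t_j^+-t_j^-)-0.004\ge-0.01\qquad\text{for } j=1,\dots,T.$$

If $\alpha_{j-1}\ge0.4$, the argument of the projection defining $t_j^+$ is therefore at least $4-0.1-1.5>1$. Then $t_j^+=1$ and

$$\alpha_j\ge\frac1{pm}\sum_{i\in S_j^+}x_i^j-\bar x_j\ge0.499-0.002-2p\ge0.4 .$$

As $\alpha_0=0.4$, the second assertion follows by induction. □

To make the construction independent of the upper bound, we add slack variables $y\in\mathbb R^{Tm}$. For $z=(x,y)\in\mathbb R^n$ with $n:=2Tm$, let

$$F(z):=q(x)+\tfrac K2\|x+y-\mathbf 1\|^2 .$$

**Lemma 3.2** *There are absolute constants $K,L,\varepsilon_1>0$ such that the following holds on $\mathcal E$.*

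*(a) $\|\nabla^2F\|\le L$, and $F(0)-F(z)\le LTm$ for all $z\ge0$.*

*(b) Let $\bar u\in[1,\infty]$ and $Z:=[0,\bar u]^n$. If $z=(x,y)\in Z$ and $\|z-P_Z(z-\nabla F(z)/L)\|\le\varepsilon_1\sqrt m$, then $(\hat h^j)^Tx^j>\frac14\|x^j\|$ for all $j$.*

**Proof.** Put $L_1:=\mu+321$, and let $\nabla_jq$ be the $j$th block of $\nabla q$. Then

$$\|\nabla^2q\|\le L_1,\qquad\|\nabla_jq(0)\|\le5\sqrt m,\qquad\|\nabla_jq(x)-\nabla_jq(\tilde x)\|\le L_1\max_l\|x^l-\tilde x^l\|. \tag{8}$$

With $\theta:=\frac12 10^{-4}\sqrt p$, choose $K\ge2L_1+10$ so large that $L_1(L_1+6)/(K-L_1)\le\theta$. Set $L:=L_1+2K$ and $\varepsilon_1:=\theta/(4L)$.

(a) The bound on the Hessian is clear. For $z\ge0$, let $d:=\max\{x-\mathbf 1,0\}$. Then $\|x+y-\mathbf 1\|\ge\|d\|$ and $\|x\|^2\le2Tm+2\|d\|^2$. By (8), $q(x)\ge-\frac12(L_1+5)\|x\|^2-\frac52Tm$. Hence $F(z)\ge-(L_1+8)Tm$, whereas $F(0)=KTm/2$.

(b) Let $z^+=(x^+,y^+):=P_Z(z-\nabla F(z)/L)$ and

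$$(w,w'):=L(z-z^+)+\nabla F(z^+)-\nabla F(z).$$

Then $(w,w')-\nabla F(z^+)\in\mathcal N_Z(z^+)$ and $\|(w,w')\|\le\frac12\theta\sqrt m$. Put $e:=x^++y^+-\mathbf 1$, $\tilde x:=\min\{x^+,\mathbf 1\}$ and $d:=x^+-\tilde x$.

Consider an index with $x_i^+<1$. If $e_i>0$, then $y_i^+>0$ and so $Ke_i\le w_i'$. If $e_i<0$, then $y_i^+<\bar u$ and so $Ke_i\ge w_i'$. In either case $|Ke_i|\le|w_i'|$. For an index with $x_i^+\ge1$, we have instead

$$w_i-[\nabla q(x^+)]_i\ge Ke_i\ge Kd_i\ge0. \tag{9}$$

Together, these facts show that $\tilde w-\nabla q(x^+)\in\mathcal N_X(\tilde x)$ for some $\tilde w$ with $|\tilde w_i|\le|w_i|+|w_i'|$. In particular, $\|\tilde w\|\le\theta\sqrt m$.

Let $\bar d:=\max_j\|d^j\|$. By (8) and (9), $K\bar d\le6\sqrt m+L_1(\sqrt m+\bar d)$, and therefore $L_1\bar d\le\theta\sqrt m$. Thus Lemma 3.1 applies to $\tilde x$ with the perturbation $\tilde w+\nabla q(\tilde x)-\nabla q(x^+)$. Finally, $\|x^j-\tilde x^j\|\le\varepsilon_1\sqrt m+\bar d\le10^{-4}\sqrt{pm}$. Hence $(\hat h^j)^Tx^j\ge0.39\sqrt{pm}$ and $\|x^j\|\le1.5\sqrt{pm}$, which proves (b). □

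## 4 Correlation Estimates

We next show that weak noisy observations of $g^j$ do not suffice to find vectors that are well correlated with $g^j$ or $h^j$. The first lemma is uniform over a linear space and needs no conditioning assumption. This matters because Krylov bases can be arbitrarily ill-conditioned.

**Lemma 4.1** *For every $\theta>0$ there are $c_\theta,C_\theta>0$ with the following property. Let $g$ have $m$ independent entries in $\{-1,0,1\}$, let $\psi:\{-1,0,1\}\to[-1,1]$, and let $\mathcal Z\subseteq\mathbb R^m\times\mathbb R^m$ be a subspace of dimension at most $r$. Suppose that $\gamma\in[0,1]^m$ satisfies*

$$\big|\mathrm E[(z_i+d_ig_i)\psi(g_i)]\big|\le\gamma_i\big(\mathrm E(z_i+d_ig_i)^2\big)^{1/2}\qquad\text{for all }(z,d)\in\mathcal Z, \tag{10}$$

*and that $\gamma_i=1$ whenever one of the three values of $g_i$ has probability below $p/4$. Then, with probability at least $1-4(C_\theta m)^re^{-c_\theta m}$, all vectors $v=z+d\circ g$ with $(z,d)\in\mathcal Z$ satisfy*

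$$\Big|\sum_iv_i\psi(g_i)\Big|\le\big(\sqrt2\,\|\gamma\|+\theta\sqrt m\big)\|v\|.$$

**Proof.** Fix an integer $R\ge(5+8/p)/\theta$. Let $\chi(t)$ be obtained by clipping $t$ to $[-R,R]$ and rounding towards zero to a multiple of $1/R$. Then $|\chi(t)|\le|t|$ and $|t-\chi(t)|\le(1+t^2)/R$.

To $(z,d)\in\mathcal Z$ we assign the table of the $3m$ numbers $\chi(z_i+d_i\tau)$, $\tau\in\{-1,0,1\}$. It is determined by the signs of $3m(2R^2+1)$ affine functions on $\mathcal Z$. Since $M$ affine functions on $\mathbb R^r$ have at most $(2M+1)^r$ sign patterns, there are at most $(C_\theta m)^r$ tables.

For a fixed table, the variables $\tilde v_i:=\chi(z_i+d_ig_i)$ are independent and bounded by $R$. By Hoeffding's inequality and a union bound, the following holds with the stated probability. For every table, the averages of $\tilde v_i\psi(g_i)$ and of $\tilde v_i^2$ are within $1/R$ of their expectations.

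Assume this event, and normalize $v\neq0$ so that $\|v\|^2=m$. Take expectations with the table of $v$ held fixed. Then $\sum_i\mathrm E\tilde v_i^2\le2m$. We claim that

$$\big|\mathrm E[\tilde v_i\psi(g_i)]\big|\le\gamma_i(\mathrm E\tilde v_i^2)^{1/2}+\frac2R+\frac{4\,\mathrm E\tilde v_i^2}{pR}. \tag{11}$$

If $\gamma_i=1$, this is the Cauchy–Schwarz inequality. If none of the three values $z_i+d_i\tau$ is clipped, it follows from (10), since rounding changes each value by at most $1/R$. In the remaining case $\mathrm E\tilde v_i^2\ge pR^2/4$, so the last term of (11) is at least $R$.

Sum (11) over $i$. Then add $m/R$ for the deviation from the expectation and $2m/R$ for replacing $\tilde v$ by $v$. This gives

$$\Big|\sum_iv_i\psi(g_i)\Big|\le\sqrt{2m}\,\|\gamma\|+(5+8/p)\,m/R,$$

and the assertion follows. □

For a constant $\rho\in(0,p/16]$, define

$$\rho_j:=\begin{cases}\rho&\text{if $j$ is odd},\\ \rho/p&\text{if $j$ is even},\end{cases}\qquad\omega_j:=\tfrac14\sqrt{\rho_j/p}.$$

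For $j\ge2$, consider the observations

$$Y^j:=\omega_{j-1}g^j+\xi^j,\qquad\tilde Y^j:=\omega_jh^j+\tilde\xi^j, \tag{12}$$

where $\xi^j$ and $\tilde\xi^j$ are independent standard normal vectors.

**Lemma 4.2** *The absolute constant $\rho$ can be chosen such that the following holds for each $j\ge2$. There is a set of values of $(Y^j,\tilde Y^j)$ with probability at least $1-Ce^{-cm}$. Condition on any value in this set, and let $W,\mathcal D\subseteq\mathbb R^m$ be fixed subspaces of dimension at most $r$, where $r\geq1$. Then, with conditional probability at least $1-(Cm)^{2r}e^{-cm}$:*

*(a) $|v^T\hat g^j|\le\sqrt{\rho_{j-1}}\,\|v\|$ for all $v\in W$;*

*(b) $|v^T\hat h^j|\le\sqrt{\rho_j}\,\|v\|$ for all $v\in W$;*

*(c) if $j$ is even, the inequality in (b) holds for all $v\in W+\mathcal D\circ g^j$.*

**Proof.** The entries of $g^j$ are conditionally independent. Consider one entry $g$, with $h=|g|-p$ and observations $Y,\tilde Y$. Abbreviate $\omega:=\omega_{j-1}$ and $\tilde\omega:=\omega_j$. Let $\pi$ be the conditional probability of $g\ne0$, and put $t:=\tanh(\omega Y)$. By Bayes' formula,

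$$\log\frac{\pi}{1-\pi}=\log\frac p{1-p}+\log\cosh(\omega Y)-\frac{\omega^2}2+\tilde\omega\tilde Y-\frac{(1-2p)\tilde\omega^2}2 .$$

The conditional moments are

$$\mathrm Eg=\pi t,\qquad\mathrm Eh=\pi-p,\qquad\operatorname{Var}g\ge\pi(1-\pi),\qquad\operatorname{Cov}(g,h)=\pi(1-\pi)t .$$

We use $\mathcal Z=W\times\{0\}$ in (a) and (b), and $\mathcal Z=W\times\mathcal D$ in (c). We take $\psi(g)=g$ in (a), and $\psi(g)=h$ otherwise. Then (10) holds with

$$\gamma^2=\pi^2t^2,\qquad\gamma^2=(\pi-p)^2,\qquad\gamma^2=\min\{1,(\pi-p)^2+\pi t^2\},$$

respectively. For the last case, note that the projection of $h$ onto the affine functions of $g$ has squared $L^2$-norm $(\mathrm Eh)^2+\operatorname{Cov}(g,h)^2/\operatorname{Var}g$.

Now let $\rho\to0$. Both $\omega$ and $\tilde\omega$ are fixed multiples of $\sqrt\rho$. By dominated convergence, $t/\omega\to\xi$ and $(\pi-p)/\tilde\omega\to p(1-p)\tilde\xi$ in $L^2$. Up to terms $o(\rho)$, the means of $\gamma^2$ over the observations are therefore at most

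$$p^2\omega^2=\frac{p\rho_{j-1}}{16},\qquad p^2\tilde\omega^2=\frac{p\rho_j}{16},\qquad p^2\tilde\omega^2+p\omega^2=\frac{p\rho_j}{8}.$$

The last equality uses $\rho_{j-1}=p\rho_j$ for even $j$.

We reset $\gamma:=1$ if some value of $g$ has conditional probability below $p/4$. For small $\rho$ this requires $|Y|+|\tilde Y|\ge c/\sqrt\rho$, which has probability $o(\rho)$.

Write $\rho_*:=\rho_{j-1}$ in case (a) and $\rho_*:=\rho_j$ in the other cases. Fix $\rho$ so small that each mean is at most $p\rho_*/7$. By Hoeffding's inequality, $\|\gamma\|^2\le p\rho_*m/6$ in all cases, except on a set of observations of probability at most $Ce^{-cm}$. Lemma 4.1 with $\theta:=\sqrt{p\rho}/3$ now gives the result, because $1/\sqrt3+1/3<1$. □

## 5 Proof of the Lower Bound

Let $T:=2k+3$ and $m:=\lceil C_1\Lambda\log\Lambda\rceil$, where $C_1$ is a sufficiently large absolute constant. Define

$$f(z):=\frac{\lambda^2}{L}\big(F(z/\lambda)-F(0)\big),\qquad\lambda:=\frac{\varepsilon}{\varepsilon_1\sqrt m}. \tag{13}$$

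The Hessian $H=\nabla^2F/L$ has a deterministic diagonal, and the only random quantity in the linear term of $f$ is $g^1$. The next result rests on the fact that a method can advance by at most two blocks per stage.

**Proposition 5.1** *Apply a method of type $(k,N,\ell)$ to the random function (13). With probability at least $7/8$, the returned point $(x,y)$ satisfies*

$$|(\hat h^{T-1})^Tx^{T-1}|\le\tfrac14\|x^{T-1}\|.$$

**Proof.** Append a stage $k+1$ in which the returned point is multiplied by $H$. There are then $Q:=(k+1)N$ operations. We regard each of them as containing a product with $H$, using the zero vector if necessary. Let $U_j\subseteq\mathbb R^m$ be the span of the blocks $x^j$ of all vectors submitted to $H$ up to and including the current operation.

We say that the run *escapes* at an operation of stage $s$ if

$$\|P_{U_j}\hat h^j\|^2>\rho_j\quad\text{or}\quad\|P_{U_{j+1}}\hat g^{j+1}\|^2>\rho_j\qquad\text{for some } j \text{ with } 2s\le j\le T-1. \tag{14}$$

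Since $T-1=2(k+1)$ and $\rho_j\le1/16$, it suffices to bound the probability of an escape by $1/8$.

*Step 1: Reduction to noisy probes.* A product of $H$ with $(x,y)$ requires the vectors $A_jx^j$ and $A_j^Tx^{j+1}$. All other terms in its $j$th blocks are multiples of $x^j$, $y^j$ and $\mathbf 1$. We generate the required vectors one at a time.

Suppose that $A_j$ is known on a subspace $U$, that $A_j^T$ is known on a subspace $V$, and that $A_jx^j$ is requested. Let $v$ be the normalized component of $x^j$ orthogonal to $U$. Then only $(I-P_V)A_jv$ is unknown. Condition on the seed, on $g^1,\dots,g^T$ and on all previous answers. The matrix $(I-P_V)G_j(I-P_U)$ is then distributed as the same projection of a fresh copy of $G$. This follows by induction over the requests, since orthogonal components of a Gaussian matrix are independent.

Hence we may generate $(I-P_V)A_jv$ as $(I-P_V)o$, where

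$$o=\tfrac14a\zeta+\xi,\qquad\xi\sim N(0,I/m)\text{ fresh}, \tag{15}$$

with $\zeta=\hat g^{j+1}$ and $a=v^T\hat h^j$. We call $o$ the *response*, $\zeta$ its *carrier* and $a$ its *amplitude*. If $x^j\in U$, we put $a=0$ and ignore the response. Requests to $A_j^T$ are treated in the same way, with $\zeta=\hat h^j$ and $a=v^T\hat g^{j+1}$. We assign the *budget* $\rho_j$ to both carriers $\hat g^{j+1}$ and $\hat h^j$.

This description of the run has two properties.

(i) The sums of the squared amplitudes of $\hat g^{j+1}$ and of $\hat h^j$ are the two squared norms in (14).

(ii) The $j$th blocks of each answer lie in the span of $\mathbf 1$, the $j$th blocks of the submitted vector, $U_j$, and the responses with carrier $\hat g^j$ or $\hat h^j$.

*Step 2: Rounding the amplitudes.* In (15), replace $a$ by its rounding $\tilde a$ towards zero to a multiple of $1/m$. We always have $\|\zeta\|^2\le1/p$. Given the hidden vectors and the past, the two laws of a response therefore have relative entropy at most $1/(32pm)$. There are at most $2TQ$ responses. By the chain rule and Pinsker's inequality, the probability of an escape changes by at most

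$$\sqrt{TQ/(32pm)}. \tag{16}$$

From now on we use rounded amplitudes. Property (ii) is unaffected, and the sums in (i) are at most the squared norms in (14). Each amplitude takes at most $Cm$ values.

*Step 3: Generating weak responses in advance.* For each carrier $\zeta$ with budget $\rho_\zeta$, take an independent standard Brownian motion $B_\zeta$ in $\mathbb R^m$ and put

$$X_\zeta(\tau):=\tfrac14\tau\zeta+m^{-1/2}B_\zeta(\tau),\qquad0\le\tau\le\rho_\zeta .$$

We also introduce such a path for $\hat h^T$, with budget $\rho_T$. In addition, reserve an independent $N(0,I/m)$ vector $\xi$ for each response.

Consider a response with carrier $\zeta$, and let $\tau$ be the sum of the earlier squared amplitudes of $\zeta$. Define

$$o:=\begin{cases}\big(X_\zeta(\tau+\tilde a^2)-X_\zeta(\tau)\big)/\tilde a&\text{if }\tilde a\ne0\text{ and }\tau+\tilde a^2\le\rho_\zeta,\\[2pt] \tfrac14\tilde a\zeta+\xi&\text{otherwise}.\end{cases} \tag{17}$$

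Since Brownian increments are independent, this generates the process of Step 2. As long as a carrier stays within its budget, its responses are functions of the amplitudes, the paths and the reserved vectors alone.

Let $\mathcal F_s$ be the $\sigma$-field generated by the seed, all paths, all reserved vectors and $g^1,\dots,g^{2s-1}$. The bridge $X_\zeta(\tau)-(\tau/\rho_\zeta)X_\zeta(\rho_\zeta)$ is independent of the hidden vectors and the endpoints. Moreover, the rescaled endpoints $\sqrt{m/\rho_\zeta}\,X_\zeta(\rho_\zeta)$ for $\zeta=\hat g^j,\hat h^j$ are exactly the observations (12). Hence, for $j\ge2s$, the law of $g^j$ given $\mathcal F_s$ is its law given $(Y^j,\tilde Y^j)$.

*Step 4: Fixing the amplitudes.* Consider operation number $t$, belonging to stage $s$. Fix a list of rounded amplitudes for the operations before $t$ that can occur without an escape. Define a *replay* by inserting this fixed list into (17) and running the method on the resulting responses. If the actual amplitudes equal the list, the replay agrees with the actual run up to the submission in operation $t$.

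The absence of an escape has the following consequences for the list.

* Until the end of stage $s-1$, only carriers from blocks $1,\dots,2s-2$ can exceed their budgets. Thus the replay of the first $s-1$ stages is $\mathcal F_s$-measurable. So are the matrices and vectors chosen in (S.1) of stage $s$.
* Before operation $t$, the carriers $\hat h^j$ with $j\ge2s$ and $\hat g^j$ with $j\ge2s+1$ stay within their budgets. Their responses are $\mathcal F_s$-measurable.
* By (17), each response with carrier $\hat g^{2s}$ is an $\mathcal F_s$-measurable vector plus a multiple of $g^{2s}$.

Now fix $j\ge2s$. The $\ell$ diagonal matrices of stage $s$ restrict to $2\ell$ diagonals on the blocks $x^j$ and $y^j$. Let $\mathcal D_j\subseteq\mathbb R^m$ be the span of their componentwise monomials of degree at most $N$. Then $\dim\mathcal D_j\le(N+1)^{2\ell}$.

Let $W_j$ be spanned by the vectors $d\circ w$, where $d\in\mathcal D_j$ and $w$ is one of the following:

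* the vector $\mathbf 1$;
* a $j$th block of a vector chosen in (S.1) of stage $s$;
* a block $x^j$ submitted to $H$ in an earlier stage;
* the $\mathcal F_s$-measurable part of a response before operation $t$ with carrier $\hat g^j$ or $\hat h^j$.

Both spaces are $\mathcal F_s$-measurable, and their dimensions are at most $r:=6Q(N+1)^{2\ell}$.

A diagonal multiplication raises the degree of the monomials by at most one. Linear combinations do not raise it, and by (ii) neither do products with $H$. Induction over the operations of stage $s$ therefore shows that, at operation $t$ of the replay,

$$U_{2s}\subseteq W_{2s}+\mathcal D_{2s}\circ g^{2s},\qquad U_j\subseteq W_j\quad(j>2s). \tag{18}$$

The coefficients used by the method within the stage may depend on $g^{2s}$, but the spaces $W_j$ and $\mathcal D_j$ do not.

Suppose that all observations (12) lie in the sets from Lemma 4.2, and apply that lemma conditionally on $\mathcal F_s$. Use part (c) for block $2s$, and parts (a) and (b) for the later blocks. By (18), the replay satisfies (14) at operation $t$ with conditional probability at most $T(Cm)^{2r}e^{-cm}$.

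*Step 5: Union bound.* If the actual run escapes, then its first escape is also an escape of one of the replays from Step 4. There are at most $Q(Cm)^{2TQ}$ choices of $t$ and of the list. Including (16) and the exceptional observations, the probability of an escape is at most

$$\sqrt{\frac{TQ}{32pm}}+CTe^{-cm}+QT\,(Cm)^{2TQ+2r}e^{-cm}.$$

Since $TQ\le10\Lambda$ and $r\le12\Lambda$, this is below $1/8$ if $C_1$ is large enough. □

**Proof of Theorem 2.2.** The dimension $n=2Tm$ is at most $C_0k\Lambda\log\Lambda$. On $\mathcal E$, Lemma 3.2 (a) gives $\|H\|\le1$ and

$$f(0)-\inf_{z\ge0}f(z)\le\lambda^2Tm=\varepsilon^2T/\varepsilon_1^2\le5k\varepsilon^2/\varepsilon_1^2 .$$

With $c_0:=\varepsilon_1^2/5$, the problem thus belongs to $\mathcal Q(n,u,\Delta)$. For large $C_1$ we also have $\lambda\le\varepsilon\le u$ and, by (3), $\Pr(\mathcal E)\ge1/2$.

Suppose that $\mathcal E$ holds and that the returned point $z=(x,y)$ is $\varepsilon$-critical. Then $z/\lambda$ satisfies the hypothesis of Lemma 3.2 (b) with $\bar u=u/\lambda$. Hence $(\hat h^{T-1})^Tx^{T-1}>\frac14\|x^{T-1}\|$. By Proposition 5.1, this happens with probability at most $1/8$.

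The probability of success given $\mathcal E$ is therefore at most $1/4$. Since the seed is independent of the problem, at least one realization of the problem in $\mathcal E$ has success probability at most $1/4$. □

## 6 Final Remarks

Suitable scaling matrices restore the local quadratic convergence of Newton's method in the presence of bounds [11, 12]. We have shown that, in high dimension and with Krylov-type linear algebra, no choice of scaling matrices restores its global complexity. The optimal number of stages on $\mathcal Q(n,u,\Delta)$ is of order $\Delta\varepsilon^{-2}$. The hard functions are quadratic, so no assumption on higher derivatives can remove the lower bound. In particular, if a method with $O(\varepsilon^{-3/2})$ derivative evaluations is implemented by the operations of Definition 2.1, its subproblems must account for $\Omega(\varepsilon^{-2})$ stages in the worst case.

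The result has three limits. First, it concerns the Euclidean norm of $\phi$, and so it does not conflict with the componentwise guarantees in [10, 15, 18]. Second, the dimension is large and the constants are far from optimal. Already for first order methods we use $n=O(k^3\log(k+1))$, and we do not know the smallest possible dimension. Third, we do not cover methods that inspect all entries of the Hessian, or direct solves that are exact or arbitrarily ill-conditioned. Whether the noise and the bound $\kappa$ can be removed from Corollary 2.3 remains open.
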